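# *Duality Theorems for Equality Constraints and the Conditional Gauss Problem*

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theory of infinite programs is far less complete for equality constraints than for inequality constraints. We start from the work of K. S. Kretschmer [7], M. Ohtsuka [11] and M. Yamasaki [16]. In [16] duality was combined with a fixed point theorem to obtain existence theorems for a non-symmetric kernel, under a continuum of inequalities or finitely many equalities. The remaining case was left open there in Remark 8.

PROBLEM II′. Let $E$ and $F$ be compact Hausdorff spaces, and let $G$, $\Phi$, $f$ and $g$ be real-valued continuous functions on $E\times E$, $E\times F$, $E$ and $F$. Find a non-negative measure $\mu$ on $E$ and a signed measure $\nu$ on $F$ such that

$$\Phi(\mu,\cdot)=g\ \text{ on } F,\qquad G(\cdot,\mu)+\Phi(\cdot,\nu)\geqq f\ \text{ on } E,$$

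with equality on the support $S\mu$ of $\mu$.

Yamasaki pointed out that his method would require a new duality theorem, and that the answer in [11] for symmetric $G$ was incomplete. The later work known to us concerns semi-infinite programs [17], inequality constraints [8], conditions of Kretschmer's type [6], or the role of closed range and finite codimension in multiplier rules [9], [13]. It does not identify the kernels for which Problem II′ can be solved.

In §3 we show that, for equalities given by a compact operator between Banach spaces, the desired duality theorem can hold only for finite-dimensional reasons. Outside a meagre set of linear objectives, a multiplier exists only when finitely many of the constraints already determine the value.

We then turn to Problem II′, assuming that $g\neq0$ and that the feasible measures form a non-empty vaguely compact set. We give a necessary and sufficient condition for each of the following properties.

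1. The problem is solvable for all $G$ and $f$ (§5).
2. For a given $G$, it is solvable for a non-meagre set of $f$ in $C(E)$ (§6).
3. The same holds in $C^r(E)$, $2\leqq r\leqq\infty$. Here $E$ is a closed manifold and the kernels are smooth (§7).
4. For a given $G$, it is solvable for a set of $f$ which is not Haar null in $C(E)$. Here we assume an entropy condition, satisfied by all Hölder kernels on compact subsets of $R^d$ (§8).

Each condition says that $g$ is the potential of finitely many point masses in a certain position, and none of them involves $G$. The examples in §9 show that the four conditions are distinct.

## § 2. Preliminaries

All measures are Radon measures, and $C(E)$ carries the supremum norm. We write $G(u,\mu)=\int G(u,u')d\mu(u')$, and similarly $\Phi(u,\nu)$ and $\Phi(\mu,v)$. A Borel set in a Banach space is *Haar null* if some Radon probability measure vanishes on all its translates ([3], [4]). We use the consequence of Baire's theorem that a closed convex absorbing set in a Banach space is a neighborhood of $0$.

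Our first lemma is a form of Rådström's cancellation law [12]. Compare the description of compactly epi-Lipschitzian convex sets in [1].

LEMMA 1. *Let $L$ be a Banach space with closed unit ball $B$, let $L_1$ be a dense subspace, $D\subset L$ a compact set and $\varepsilon>0$. There is a finite-dimensional subspace $L_0$ of $L_1$ such that every closed convex set $K$ with $\varepsilon B\subset K+D$ satisfies $(\varepsilon/2)B\subset K+L_0$.*

PROOF. Choose a finite subset of $L_1$ whose convex hull $D_0$ satisfies $D\subset D_0+(\varepsilon/2)B$. For every $\xi\in L^*$ we have $\varepsilon\|\xi\|\leqq\sup_{K+D_0}\xi+\varepsilon\|\xi\|/2$. Since $K+D_0$ is closed and convex, it contains $(\varepsilon/2)B$. Let $L_0$ be the span of $D_0$.

LEMMA 2. *Let $\nu$ be a signed measure on $F$, $\Lambda$ a finite-dimensional subspace of $C(F)$, $D$ a compact subset of $C(F)$ and $\varepsilon>0$. There is a measure $\nu'$ with finite support such that $\nu'-\nu$ vanishes on $\Lambda$ and has absolute value less than $\varepsilon$ on $D$.*

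PROOF. Measures with finite support and norm at most $\|\nu\|$ approximate $\nu$ vaguely, hence uniformly on compact subsets of $C(F)$. Finitely many point masses span $\Lambda^*$. A small combination of them removes the error on $\Lambda$.

Let $J^k$ be the space of polynomials of degree at most $k$ on $R^d$. The next lemma is Tougeron's theorem that the germs of infinite Milnor number have infinite codimension ([14], Chap. VII; [15], §5).

LEMMA 3. *There are algebraic sets $\Theta_k\subset J^k$, invariant under $p(x)\mapsto ap(bx)$ for $a,b>0$, whose codimensions tend to infinity and which have the following property. If the Taylor polynomial of order $k$ of a smooth function $s$ at $0$ lies outside $\Theta_k$, then $|\nabla s(x)|\geqq c|x|^j$ near $0$ for some $c>0$ and some $j$.*

## § 3. Duality theorems for equality constraints

Let $Y$ and $Z$ be Banach spaces, $X=Y^*$ and $W=Z^*$. Let $A:X\to Z$ be linear and $w(X,Y)-w(Z,W)$ continuous, and let $z_0\in Z$. In this section we assume that **the dual transformation $A^*:W\to Y$ is compact.** Then $D=\{A^*w;\ \|w\|\leqq1\}$ is compact.

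Fix a subspace $W_1$ of $W$ which separates the points of $Z$. For $Z=C(F)$ one may take the measures with finite support. By the Hahn–Banach theorem, $A^*(W_1)$ is dense in the closure $L$ of $A^*(W)$. We denote the closed unit ball of $L$ by $B$.

Let $P$ be a $w(X,Y)$-closed convex cone with dual cone $P^+\subset Y$. For a subspace $V$ of $W$ we set

$$\mathscr G(V)=\{(A^*w+y,\ r-\langle z_0,w\rangle);\ w\in V,\ y\in P^+,\ r\geqq0\}.$$

The hypothesis of Kretschmer's duality theorem ([16], Theorem 7) for the constraints $x\in P$, $Ax=z_0$ is that $\mathscr G(W)$ be closed.

THEOREM 1. *Assume that some $x_0\in P$ satisfies $Ax_0=z_0$ and that $\mathscr G(W)$ is closed. Then $\mathscr G(W)=\mathscr G(W_0)$ for a finite-dimensional subspace $W_0$ of $W_1$. For $x\in P$, the equation $Ax=z_0$ is equivalent to $\langle Ax-z_0,w\rangle=0$ for $w\in W_0$.*

PROOF. Let $K$ be the closed convex cone $\{y\in P^+\cap L;\ \langle x_0,y\rangle=0\}$. Since $\mathscr G(W)$ is closed, it contains $(l,-\langle x_0,l\rangle)$ for every $l\in L$. Thus $l=A^*w+y$ with $y\in P^+$ and $\langle x_0,y\rangle\leqq0$, so that $y\in K$.

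Hence the closed convex set $K+D$ is absorbing in $L$, and contains some $\varepsilon B$. By Lemma 1 and homogeneity, $L=K+A^*(W_0)$ for a finite-dimensional $W_0\subset W_1$. Given $w\in W$, write $A^*w=A^*w_0+y$ with $w_0\in W_0$ and $y\in K$. Applying $x_0$, we obtain $\langle z_0,w\rangle=\langle z_0,w_0\rangle$. Therefore $\mathscr G(W)=\mathscr G(W_0)$.

Finally, $x\in P$ satisfies $\langle Ax-z_0,w\rangle=0$ for all $w\in V$ if and only if $\langle x,y\rangle+r\geqq0$ for all $(y,r)\in\mathscr G(V)$. This gives the last assertion.

The local form of this theorem needs no convexity. Let $\theta:X\to(-\infty,\infty]$ be any function which is finite at some $x_0$ with $Ax_0=z_0$. We set

$$M(y)=\inf\{\theta(x)+\langle x,y\rangle;\ Ax=z_0\}.$$

We call $w\in W$ a *multiplier* for $y$ if $M(y)$ is finite and

$$\theta(x)+\langle x,y\rangle-\langle Ax-z_0,w\rangle\geqq M(y)\qquad\text{for all }x\in X.$$

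THEOREM 2. *The following holds for all $y$ outside a meagre subset of $Y$. If $y$ has a multiplier, then there is a finite-dimensional subspace $W_0$ of $W_1$ such that every $y'$ near $y$ has a multiplier in $W_0$. In particular, $M(y')$ is unchanged when only the constraints $\langle Ax-z_0,w\rangle=0$, $w\in W_0$, are retained.*

PROOF. After a translation we may assume $x_0=0$ and $z_0=0$. Then $M$ is invariant under translations by $L$. Put

$$m(y)=\inf_{x\in X}\{\theta(x)+\langle x,y\rangle\},\qquad m_N(y)=\max_{l\in ND}m(y-l).$$

The functions $m\leqq m_N\leqq M<\infty$ are concave and upper semicontinuous. The set of $y$ having a multiplier of norm at most $N$ is $Y_N=\{m_N=M>-\infty\}$.

We claim that $Y_N$ differs from its interior by a meagre set. This is clear if $\{m_N>-\infty\}$ is meagre. Otherwise one of the closed sets $\{m_N\geqq-n\}$ has an interior point. Then the convex set $\{m_N>-\infty\}$ has nowhere dense boundary, and both $m_N$ and $M$ are continuous in its interior. Thus $Y_N$ is relatively closed in this interior, and the claim follows.

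It remains to treat a point $y$ such that $Y_N$ contains the closed ball of radius $2\varepsilon$ about $y$. Take $L_0=A^*(W_0)$ from Lemma 1, applied to $ND$ and $\varepsilon$. For $\|y'-y\|\leqq\varepsilon$, the set

$$K=\{l\in L;\ m(y'+l)\geqq M(y')\}$$

is closed and convex. Since $y'+\varepsilon B\subset Y_N$, we have $\varepsilon B\subset K+ND$. Hence $0\in K+A^*(W_0)$, which says that $y'$ has a multiplier in $W_0$.

REMARK 1. For the constraint $\Phi(\mu,\cdot)=g$, one may take for $Y$ any Banach space continuously embedded in $C(E)$ in which $v\mapsto\Phi(\cdot,v)$ is continuous. The function $\theta$ may be the energy of a singular kernel. For the non-compact constraints of ergodic optimization, the failure of dual attainment was studied in [2].

## § 4. The potential-theoretic problem

For a general kernel $G$, Problem II′ is not a minimum problem and Theorem 2 does not apply. We therefore study it directly.

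From now on we assume that **$g\neq0$ and that**

$$\mathscr F=\{\mu\geqq0;\ \Phi(\mu,\cdot)=g\}$$

**is non-empty and vaguely compact.** We call $s=G(\cdot,\mu)+\Phi(\cdot,\nu)-f$ the *slack* of a pair $(\mu,\nu)$. Let $\Sigma$ be the set of $f\in C(E)$ for which Problem II′ is solvable. Let $\Sigma_N$ be the set of $f$ which admit a solution *of size $N$*, that is, with $\mu(E)\leqq N$ and $\|\nu\|\leqq N$.

Define a continuous map $\varphi:E\to C(F)$ and a continuous pseudometric $\rho$ by

$$\varphi(u)=\Phi(u,\cdot),\qquad \rho(u,u')=\|G(u,\cdot)-G(u',\cdot)\|+\|\varphi(u)-\varphi(u')\|.$$

A *representation* of $g$ is an identity

$$g=\sum_{j=1}^n m_j\varphi(u_j),\qquad m_j>0,\quad u_1,\dots,u_n\text{ distinct}.$$

With it we associate the span $\Lambda$ of the $\varphi(u_j)$ and the closed set $S=\varphi^{-1}(\Lambda)$.

When $E$ is a manifold and $\varphi$ is smooth, the tuples $\zeta=(m_j,u_j)_{j\leqq n}$ with positive $m_j$ and distinct $u_j$ form a manifold $\mathscr C_n$. Let $\mu_\zeta$ be the measure with mass $m_j$ at $u_j$, and put $\Psi(\zeta)=\Phi(\mu_\zeta,\cdot)$ and $\mathscr Z_n=\Psi^{-1}(g)$. A representation $\zeta\in\mathscr Z_n$ is *clean* if $\mathscr Z_n$ is a submanifold near $\zeta$ whose tangent space at $\zeta$ is $\ker d\Psi(\zeta)$.

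We consider the following conditions.

(R. 1) *$g$ has a representation such that $S$ is open, and some potential $\Phi(\cdot,\nu_0)$ vanishes on $S$ and is positive on $E\setminus S$.*

(R. 2) *$g$ has a representation such that $S$ is a neighborhood of each $u_j$.*

(R. 3) *$g$ has a clean representation.*

(R. 4) *$g$ has a representation.*

LEMMA 4. *The set $\Sigma_N$ is closed. For a solution of size $N$, all zeros of the slack lie in*

$$P_N(f)=\{u;\ f(u')-f(u)\leqq N\rho(u,u')\text{ for all }u'\in E\}.$$

PROOF. Bounded nets of measures have vaguely convergent subnets, along which the potentials converge uniformly. The relations $s\geqq0$ and $\int s\,d\mu=0$ pass to the limit, so $\Sigma_N$ is closed. The function $f+s$ is $N$-Lipschitz for $\rho$. If $s(u)=0$, it follows that $f(u')\leqq(f+s)(u')\leqq f(u)+N\rho(u,u')$.

The next lemma follows the method of [16], §11.

LEMMA 5. *Fix $G$ and a representation of $g$. There are a constant $c$ and a finite set $F_0\subset F$ with the following property. Let $b\geqq1$, $f\leqq b$ on $E$ and $f(u_j)\geqq-b$ for all $j$. Then there are $\mu\in\mathscr F$ carried by $S$ and $\nu$ carried by $F_0$, with $\|\nu\|\leqq cb$, whose slack is non-negative on $S$ and vanishes on $S\mu$.*

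PROOF. Put $f_\mu=f-G(\cdot,\mu)$. The members of $\mathscr F$ carried by $S$ form a non-empty compact convex set. As in the proof of Theorem 16 of [16], the Glicksberg–Fan theorem gives a member $\mu$ which maximizes $\tau\mapsto\int f_\mu d\tau$ on this set. For $y\in\Lambda$ let

$$V(y)=\sup\Big\{\int f_\mu d\tau;\ \tau\geqq0,\ S\tau\subset S,\ \Phi(\tau,\cdot)=y\Big\}.$$

This function is concave, positively homogeneous, finite at $g$ and greater than $-\infty$ near $g$. It therefore has a supergradient $\lambda\in\Lambda^*$ at $g$, and homogeneity gives $\lambda\geqq V$ and $\lambda(g)=V(g)$. Hence $\lambda\circ\varphi\geqq f_\mu$ on $S$, with equality on $S\mu$.

The relations $\lambda(\varphi(u_j))\geqq f_\mu(u_j)$ and $\sum m_j\lambda(\varphi(u_j))=\int f_\mu d\mu$ bound $\|\lambda\|$ by a constant multiple of $b$. We represent $\lambda$ by a measure on a fixed finite set whose point masses form a basis of $\Lambda^*$.

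## § 5. Solvability for all data

Let $\mathscr G$ be the cone $\mathscr G(W)$ of §3 for $Y=C(E)$, $Z=C(F)$, $A\mu=\Phi(\mu,\cdot)$, $z_0=g$ and the cone $P$ of non-negative measures.

THEOREM 3. *The following statements are equivalent.*

(a) *Problem II′ is solvable for all $G$ and $f$.*

(b) *It is solvable for $G=0$ and all $f$.*

(c) *$\mathscr G$ is closed.*

(d) *Condition* (R. 1) *holds.*

*In this case $\nu$ can always be taken on one fixed finite subset of $F$.*

PROOF. Assume (d). Since $E\setminus S$ is compact, Lemma 2 allows us to take $\nu_0$ with finite support. Adding a large multiple of $\nu_0$ to the measure $\nu$ of Lemma 5, we obtain (a) and the last assertion. Clearly (a) implies (b).

Kretschmer's theorem and the compactness of $\mathscr F$ show that (c) implies (b). Conversely, (b) applied to $f=-y$ shows that $\mathscr G$ is the closed set $\{(y,r);\ \int y\,d\mu+r\geqq0\text{ for all }\mu\in\mathscr F\}$.

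It remains to derive (d) from (b). Let $S_0$ be the closure of the union of the supports of the members of $\mathscr F$. Let $H$ be the space of $f\in C(E)$ with $\int f\,d\mu=0$ for all $\mu\in\mathscr F$. By (b), the closed convex set

$$\Big\{f\in H;\ f\leqq\Phi(\cdot,\nu)\text{ for some }\nu\text{ with }\|\nu\|\leqq1,\ \int g\,d\nu=0\Big\}$$

is absorbing in $H$. Thus there is $N$ such that every $f$ in the unit ball of $H$ is majorized by a potential $\Phi(\cdot,\nu)$ with $\|\nu\|\leqq N$ and $\int g\,d\nu=0$. The difference has integral zero for every member of $\mathscr F$, so it vanishes on $S_0$.

For $u\notin S_0$, apply this to a function $0\leqq f\leqq1$ with $f(u)=1$ and $f=0$ on $S_0$. We obtain a non-negative potential $\Phi(\cdot,\nu_u)$ which vanishes on $S_0$ and is at least $1$ at $u$. Hence $\|\varphi(u)-\varphi(u')\|\geqq1/N$ for all $u'\in S_0$, and $S_0$ is open. By compactness, a finite sum $\nu_0$ of the $\nu_u$ has positive potential on $E\setminus S_0$.

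The functions in the unit ball of $H$ which vanish off $S_0$ are equicontinuous, since they agree on $S_0$ with potentials of measures of norm at most $N$. By Ascoli's theorem they span a finite-dimensional space. This space contains $1_{S_0}\Phi(\cdot,\nu)$ whenever $\int g\,d\nu=0$. Consequently $\varphi(S_0)$ spans a finite-dimensional space $\Lambda$.

The point $g$ is interior, relative to $\Lambda$, to the convex cone generated by $\varphi(S_0)$. Otherwise a non-zero $\lambda\in\Lambda^*$ would satisfy $\lambda\circ\varphi\geqq0$ on $S_0$ and $\lambda(g)\leqq0$. Integration against the members of $\mathscr F$ would give $\lambda\circ\varphi=0$ on $S_0$, which is impossible.

Subtracting from $g$ a small multiple of the sum of a basis chosen from $\varphi(S_0)$, we see that $g$ has a representation whose span is $\Lambda$. Since $\nu_0$ annihilates $\Lambda$, we have $\varphi^{-1}(\Lambda)=S_0$. This proves (d).

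## § 6. Solvability in the sense of category

THEOREM 4. *Let $G$ be any continuous kernel.*

(a) *If* (R. 2) *holds, then $\Sigma$ has an interior point. Otherwise $\Sigma$ is meagre in $C(E)$.*

(b) *For all $f$ in a residual subset of $C(E)$, every solution $(\mu,\nu)$ has the following properties. The support $S\mu$ lies in the interior of the set $S$ of a representation satisfying* (R. 2), *and $\nu$ can be replaced by a measure with finite support.*

PROOF. Assume (R. 2), and let $S^\circ$ be the interior of $S$. Let $c'$ bound $|G(\cdot,\mu)+\Phi(\cdot,\nu)|$ for $\mu\in\mathscr F$ and $\|\nu\|\leqq c$. The conditions

$$f<1\text{ on }E,\qquad f(u_j)>-1\text{ for all }j,\qquad f<-c'\text{ on }E\setminus S^\circ$$

define a non-empty open set. It lies in $\Sigma$ by Lemma 5.

The rest of (a) follows from (b). To prove (b), fix $N$, $f_0\in C(E)$ and $\varepsilon>0$. It suffices to find, within distance $2\varepsilon$ of $f_0$, an open ball on which the assertion holds for all solutions of size $N$.

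*First step.* Cover $E$ by finitely many non-empty open sets $V_i$, each of $\rho$-diameter less than $\varepsilon/(4N)$, on which $f_0$ oscillates by less than $\varepsilon/4$. Choose disjoint non-empty open sets $O_1,\dots,O_n$ such that each $V_i$ contains one of them. For $J\subset\{1,\dots,n\}$, the function

$$d_J(u_1,\dots,u_n)=\dim\operatorname{span}\big(\{g\}\cup\{\varphi(u_j);\ j\in J\}\big)$$

is lower semicontinuous on $O_1\times\dots\times O_n$. Fix a point $(u_1,\dots,u_n)$ at which $\sum_Jd_J$ is maximal. Every $d_J$ is constant near this point. Put $T=\{u_1,\dots,u_n\}$.

*Second step.* Let $O$ be any open neighborhood of $T$. Choose a continuous $0\leqq\chi\leqq1$ with $\chi=1$ on $T$ and $\chi=0$ off $O$, and suppose that

$$\|f-f_0-\varepsilon\chi\|<\varepsilon/4.\tag{1}$$

If $u\in V_i\setminus O$ and $u_j\in V_i$, then $f(u_j)-f(u)>\varepsilon/4>N\rho(u,u_j)$. Thus $P_N(f)\subset O$. By Lemma 4, the slack of a solution of size $N$ is positive off $O$, and $S\mu\subset O$. It remains to choose $O$.

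*Third step.* Suppose first that $g$ has no representation by points of $T$. Then $0$ is not in the convex hull of $\varphi(T)\cup\{-g\}$. Indeed, a convex relation involving $-g$ would give a representation, and one not involving $-g$ would make $\mathscr F$ unbounded. Hence some $\nu_1$ satisfies $\Phi(\cdot,\nu_1)>0$ on $T$ and $\int g\,d\nu_1<0$. The set $O=\{\Phi(\cdot,\nu_1)>0\}$ carries no member of $\mathscr F$. So no $f$ satisfying (1) has a solution of size $N$.

In the other case, let $J$ be the set of indices which occur in some representation by points of $T$. By averaging we obtain a representation which uses all of $J$. Let $\Lambda$ and $S$ belong to it. For $j\in J$, the space $\Lambda$ is already spanned by $g$ and the $\varphi(u_i)$ with $i\in J\setminus\{j\}$. Since $d_J$ does not increase when $u_j$ is moved slightly, we have $\varphi(u)\in\Lambda$ for $u$ near $u_j$. Thus this representation satisfies (R. 2).

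The convex hull of the $\varphi(u_j)$ with $j\notin J$ does not meet $\Lambda$. Otherwise we could add a small multiple of the resulting relation to our representation and enlarge $J$. Hence some $\nu_1$ annihilates $\Lambda$ and satisfies $\Phi(u_j,\nu_1)>0$ for $j\notin J$. We take

$$O=S^\circ\cup\{\Phi(\cdot,\nu_1)>0\}.$$

Let $f$ satisfy (1), and let $(\mu,\nu)$ be a solution of size $N$ with slack $s$. Since $S\mu\subset O$ and $\int\Phi(\cdot,\nu_1)d\mu=\int g\,d\nu_1=0$, we have $S\mu\subset S^\circ$. For small $t>0$, the function $s+t\Phi(\cdot,\nu_1)$ equals $s$ on $S^\circ$ and is positive on the compact set $E\setminus S^\circ$. Lemma 2, applied to $\nu+t\nu_1$, $\Lambda$ and $\varphi(E)$, now gives a solution $(\mu,\nu')$ in which $\nu'$ has finite support.

## § 7. Smooth kernels

The preceding proof uses narrow peaks, which are not small in $C^2$. For smooth $f$ the criterion is in fact different. In this section $E$ is a compact $C^\infty$ manifold without boundary, of dimension $d\geqq1$, and $G$ and $\varphi:E\to C(F)$ are of class $C^\infty$.

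THEOREM 5. (a) *Let $2\leqq r\leqq\infty$. If* (R. 3) *holds, then $\Sigma\cap C^r(E)$ has an interior point in $C^r(E)$. Otherwise it is meagre in $C^r(E)$.*

(b) *For all $f$ in a residual subset of $C^\infty(E)$, every solution $(\mu,\nu)$ satisfies $\mu=\mu_\zeta$ for a clean representation $\zeta$, and $\nu$ can be replaced by a measure with finite support.*

We need the following uniform version of Lemma 3.

LEMMA 6. *Let $\mathscr H$ be a compact subset of $C^\infty(E)$. For all $f$ in a dense open subset of $C^\infty(E)$, all $h\in\mathscr H$ and all $u\in E$, there are $c>0$ and $j$ such that $|d(f-h)|\geqq c\operatorname{dist}(\cdot,u)^j$ near $u$.*

PROOF. It suffices to treat the points $u$ of a compact subset $K$ of one chart. Let $\mathscr U$ be the set of $f$ such that, for some $k$, the Taylor polynomial of order $k$ of $f-h$ at $u$ lies outside $\Theta_k$ for all $h\in\mathscr H$ and $u\in K$. This set is open by compactness. We show that it approximates a given $f_0$ in a given norm $C^r$.

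Choose $k>r+1$ so large that the closure $\Theta$ of $\Theta_k+J^{r+1}$, which is semi-algebraic, has codimension greater than $d$ in $J^k$. By Thom's transversality theorem on the torus, there is a smooth $\mathbb Z^d$-periodic function $p$ whose Taylor polynomials of order $k$ avoid $\Theta$. They stay at a positive distance from $\Theta$.

Let $\chi$ be a cut-off function in the chart, equal to $1$ near $K$, and put

$$f(u)=f_0(u)+\varepsilon^{r+1}\chi(u)p(u/\varepsilon).$$

Then $f\to f_0$ in $C^r$ as $\varepsilon\to0$. For $u\in K$ and $h\in\mathscr H$, consider the function $x\mapsto\varepsilon^{-r-1}(f-h)(u+\varepsilon x)$. Its Taylor polynomial at $0$ is the sum of that of $p$ at $u/\varepsilon$, an element of $J^{r+1}$, and a term which is $O(\varepsilon)$ uniformly in $u$ and $h$. Since $\Theta+J^{r+1}=\Theta$, it lies outside $\Theta$ for small $\varepsilon$. By the invariance of $\Theta_k$ we have $f\in\mathscr U$.

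PROOF OF THEOREM 5. We begin with two observations. The functions $\Phi(\cdot,v)$ form a compact subset of $C^\infty(E)$, so a countable set $F_1\subset F$ gives a dense subset of them. For finite $F_0\subset F_1$, let $\mathscr N(F_0)$ be the submanifold of $\mathscr C_n$ on which the equations $\Psi(\zeta)(v)=g(v)$, $v\in F_0$, hold and have independent differentials. Each $\zeta\in\mathscr Z_n$ lies in some $\mathscr N=\mathscr N(F_0)$ with $T_\zeta\mathscr N=\ker d\Psi(\zeta)$. Near $\zeta$ we have $\mathscr Z_n\subset\mathscr N$, and $\zeta$ is clean if and only if it is interior to $\mathscr Z_n\cap\mathscr N$ in $\mathscr N$.

Next, let $\omega_f(\zeta)$ be the differential at $\zeta$ of the function $\zeta'\mapsto\int(G(\cdot,\mu_\zeta)-f)d\mu_{\zeta'}$. The slack of $(\mu_\zeta,\nu)$ vanishes together with its differential at every $u_j$ if and only if

$$\omega_f(\zeta)+\nu\circ d\Psi(\zeta)=0.\tag{2}$$

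*Proof of* (b). Apply Lemma 6, for each $N$, to the compact set of potentials $G(\cdot,\mu)+\Phi(\cdot,\nu)$ with $\mu(E),\|\nu\|\leqq N$. For $f$ in the resulting residual set, the slack $s$ of any solution has only isolated critical points. Its zero set $T$ is therefore finite, and $\mu=\mu_\zeta$ for a representation $\zeta$.

A non-negative smooth function satisfies $|ds|^2\leqq Cs$. Hence $s\geqq c\operatorname{dist}(\cdot,T)^{2j}$ on $E$ for some $c>0$ and $j$. By Lemma 2 there is $\nu'$ with finite support such that $\Phi(\cdot,\nu'-\nu)$ is arbitrarily small in $C^{2j}$ and has vanishing derivatives up to order $2j$ on $T$. By Taylor's formula we can make $|\Phi(\cdot,\nu'-\nu)|\leqq s$. Then $(\mu,\nu')$ is a solution.

If $\zeta$ is not clean, it lies on the nowhere dense boundary of $\mathscr Z_n\cap\mathscr N$ in $\mathscr N$, and by (2) it is a zero of $\omega_f|_{\mathscr N}$. There are only countably many manifolds $\mathscr N$. So it suffices to prove the following: for a compact nowhere dense set $K\subset\mathscr N$, the closed set of $f$ for which $\omega_f|_{\mathscr N}$ has a zero in $K$ has no interior point.

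Fix $f_0$. Let $\mathscr P\subset C^\infty(E)$ be a finite-dimensional space realizing arbitrary values and differentials at any $n$ distinct points. Polynomials of high degree in an embedding of $E$ will do. For each $\zeta\in\mathscr N$, the affine map $f\mapsto\omega_f(\zeta)|_{T_\zeta\mathscr N}$ from $f_0+\mathscr P$ to $T^*_\zeta\mathscr N$ is onto. The pairs $(f,\zeta)$ at which it vanishes therefore form an affine bundle over $\mathscr N$ of total dimension $\dim\mathscr P$. The part of this bundle over $K$ is nowhere dense.

Project this part to $f_0+\mathscr P$. Its regular points have meagre image, because the projection is a local diffeomorphism there. The critical values form a $\sigma$-compact set of measure zero by Sard's theorem, and are also meagre. Hence there are $f$ arbitrarily near $f_0$ with no zero in $K$. This proves (b).

*Proof of* (a). If (R. 3) fails, then by (b) the complement of $\Sigma$ is dense in $C^\infty(E)$, hence in $C^r(E)$. The closed sets $\Sigma_N\cap C^r(E)$ are then nowhere dense.

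Assume (R. 3). We first find a clean representation in which the $\varphi(u_j)$ are linearly independent. Since the rank of $d\Psi$ is lower semicontinuous, a clean representation has a neighborhood $\mathscr V$ in $\mathscr Z_n$ which is a manifold of clean representations. By Carathéodory's theorem, each $\zeta\in\mathscr V$ has a set $J$ of indices such that the $\varphi(u_j)$, $j\in J$, are independent and represent $g$ with positive weights $m_j'$. For fixed $J$ this condition defines a locally closed subset of $\mathscr V$. One of these finitely many subsets has an interior point $\zeta$. Near $\zeta$ we obtain a smooth map $\pi:\mathscr V\to\mathscr Z_{|J|}$, given by $(m_j',u_j)_{j\in J}$.

Let $(a_j,b_j)_{j\in J}\in\ker d\Psi(\pi(\zeta))$. The vector with components $(a_j,m_j'b_j/m_j)$ for $j\in J$, and zero otherwise, lies in $\ker d\Psi(\zeta)=T_\zeta\mathscr V$. Its image under $d\pi$ vanishes only if all $b_j=0$, and then all $a_j=0$ by independence. Hence the rank of $d\pi$ at $\zeta$ is at least $\dim\ker d\Psi(\pi(\zeta))$. Thus $\pi$ is a submersion at $\zeta$ into the manifold $\mathscr N$ belonging to $\pi(\zeta)$, and $\pi(\zeta)$ is clean.

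Denote this representation by $\zeta_0$ and its manifold by $\mathscr N=\mathscr N(F_0)$. Choose a smooth $s_0\geqq0$ which vanishes exactly at the points of $\zeta_0$ and has positive definite Hessians there. Put $f_t=G(\cdot,\mu_{\zeta_0})-ts_0$, so that $\omega_{f_t}(\zeta_0)=0$. By independence, the Hessian of $\zeta\mapsto\int s_0\,d\mu_\zeta$ is positive definite on $T_{\zeta_0}\mathscr N$. For a large fixed $t$, the point $\zeta_0$ is therefore a non-degenerate zero of $\omega_{f_t}|_{\mathscr N}$.

For $f$ near $f_t$ in $C^2$, the implicit function theorem gives a zero $\zeta$ of $\omega_f|_{\mathscr N}$ near $\zeta_0$. Since $\zeta_0$ is clean, $\mu_\zeta\in\mathscr F$. Equation (2) holds for a unique $\nu$ carried by $F_0$, and $\nu\to0$ as $f\to f_t$. The slack $s$ then tends to $ts_0$ in $C^2$. Hence it is positive outside small coordinate balls about the points of $\zeta_0$, and convex within these balls. By (2) it has a critical point with value zero in each ball. Thus $s\geqq0$, and $(\mu_\zeta,\nu)$ is a solution.

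## § 8. Solvability in the sense of measure

We return to compact Hausdorff spaces. Let $\delta_l=2^{-l}$, and let $n_l$ be the least number of closed $\rho$-balls of radius $\delta_l$ which cover $E$. We assume the entropy condition

$$\text{(E)}\qquad \sum_{l=1}^\infty(\delta_l\log n_l)^{1/2}<\infty.$$

It holds if $E\subset R^d$ and $G$, $\Phi$ are Hölder continuous in the first variable, uniformly in the second. Even a modulus of continuity $|\log t|^{-p}$ with $p>1$ is sufficient.

THEOREM 6. *Assume* (E). *Then $\Sigma$ is Haar null in $C(E)$ if and only if* (R. 4) *fails.*

The main step is the following proposition. The device of shifting exponential variables comes from the theory of algorithms ([5], [10]).

PROPOSITION 1. *Assume* (E). *There is a random continuous function $w$ with the following property. For every $f_0\in C(E)$, almost surely each set $P_N(f_0+w)$ consists of finitely many points, when points at $\rho$-distance zero are identified.*

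PROOF. Put $\beta_l=(\delta_l/(1+\log n_l))^{1/2}$. Then

$$\sum_l\beta_l(1+\log n_l)=\sum_l\delta_l/\beta_l<\infty.$$

Let $T_l$ be the set of centres of a minimal covering. For $a\in T_l$ let $\psi_{l,a}=\min\{1,(2-\rho(\cdot,a)/\delta_l)^+\}$. With independent exponential variables $\xi_{l,a}$ of mean $1$, we define

$$w_l=\beta_l\log\max_{a\in T_l}\big(e^{\xi_{l,a}}\psi_{l,a}\big),\qquad w=\sum_{l=1}^\infty w_l.$$

Each $w_l$ is continuous, and $0\leqq w_l\leqq\beta_l\max_a\xi_{l,a}$. The last maximum has expectation at most $1+\log n_l$. Hence the series converges uniformly almost surely. Put $f=f_0+w$.

We call $a$ an *owner of $u$ at level $l$* if the maximum defining $w_l(u)$ is attained at $a$. In that case $\rho(u,a)<2\delta_l$. Fix $N$ and $k$. For $\mathbf a=(a_1,\dots,a_k)\in T_1\times\dots\times T_k$, consider the following two events.

- $A(\mathbf a)$: some $u\in P_N(f)$ has $a_l$ as an owner at every level $l\leqq k$.
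- $B(\mathbf a)$: every maximum point of $f$ has $a_l$ as its only owner at every level $l\leqq k$.

Both events are measurable by the compactness of $E$. The events $B(\mathbf a)$ are mutually disjoint.

Let $d_1=1+\operatorname{diam}_\rho E$ and $d_l=4\delta_{l-1}$ for $l\geqq2$, and put $\varepsilon_l=2Nd_l$. Increase $\xi_{l,a_l}$ by $\varepsilon_l/\beta_l$ for each $l\leqq k$, and denote the new function by $f'$. We claim that this shift carries $A(\mathbf a)$ into $B(\mathbf a)$.

Let $u$ be as in $A(\mathbf a)$. Then $f'(u)=f(u)+\sum_{j\leqq k}\varepsilon_j$. Suppose that after the shift a point $u'$ has an owner other than $a_l$ at some level $l\leqq k$, and take the least such $l$. If $l\geqq2$, then $a_{l-1}$ is an owner of both $u$ and $u'$. So in every case $\rho(u,u')\leqq d_l$. The shift leaves $w_l(u')$ unchanged, and increases each other $w_j(u')$, $j\leqq k$, by at most $\varepsilon_j$. Therefore

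$$f'(u')\leqq f(u)+Nd_l+\sum_{j\leqq k}\varepsilon_j-\varepsilon_l<f'(u).$$

Thus $u'$ is not a maximum point of $f'$, and the claim follows.

The shift multiplies the probability of every event by $\exp(-\sum_{l\leqq k}\varepsilon_l/\beta_l)$. Consequently

$$\sum_{\mathbf a}\Pr(A(\mathbf a))\leqq\exp\Big(2N\sum_{l=1}^\infty d_l/\beta_l\Big)<\infty,$$

with a bound independent of $k$. If $P_N(f)$ contains $n$ points at positive mutual distances, then at least $n$ of the events $A(\mathbf a)$ occur for all large $k$. Fatou's lemma completes the proof.

PROOF OF THEOREM 6. The set $\Sigma$ is Borel by Lemma 4. The law of $w$ is Radon, since it is carried by the separable space of $\rho$-continuous functions. Fix $f_0$. By Lemma 4 and Proposition 1, almost surely $\varphi$ takes only finitely many values on $S\mu$ for every solution $(\mu,\nu)$ belonging to $f_0+w$. Such a solution gives a representation of $g$. Hence $\Sigma$ is Haar null if (R. 4) fails.

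Conversely, assume (R. 4). By Carathéodory's theorem, there is a representation in which the $\varphi(u_j)$ are independent. Let $\mu$ be its measure, and choose $\nu_j$ so that $\Phi(u_i,\nu_j)$ is $1$ for $i=j$ and $0$ otherwise. For a non-empty compact set $K\subset C(E)$, the function

$$q=\max_{y\in K}\Big(y-\sum_jy(u_j)\Phi(\cdot,\nu_j)\Big)$$

is continuous and vanishes at the $u_j$. For $y\in K$, the pair $(\mu,\sum y(u_j)\nu_j)$ solves the problem for $f=y-q+G(\cdot,\mu)$. Thus $\Sigma$ contains a translate of every compact set, and is not Haar null.

COROLLARY. *Let $E\subset R^d$, and let $G$ and $\Phi$ be Hölder continuous in the first variable, uniformly in the second. Assume that $\varphi(E)$ spans an infinite-dimensional space and that some potential $\Phi(\cdot,\nu)$ is positive on $E$. Let $g=\Phi(\mu_0,\cdot)$. Then, for all $\mu_0$ in a vaguely residual set of probability measures, $\Sigma$ is both meagre and Haar null.*

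PROOF. The positive potential ensures the standing assumptions of §4. The set

$$R_n=\Big\{\sum_{j\leqq n}m_j\varphi(u_j);\ 0\leqq m_j\leqq n,\ u_j\in E\Big\}$$

is compact and has finite Hausdorff dimension. The image of any non-empty open set of probability measures under $\mu_0\mapsto\Phi(\mu_0,\cdot)$ contains simplices of every dimension. Hence the inverse image of $R_n$ is closed and nowhere dense. Outside the union of these inverse images (R. 4) fails, and Theorems 4 and 6 apply.

## § 9. Examples

In the setting of §7, each of (R. 1)–(R. 3) implies the next condition. For (R. 2) this follows from Theorems 4 and 5. The first two examples show that none of these implications can be reversed.

EXAMPLE 1. Let $E$ be the circle, let $F$ have two points, and put $\varphi=(1,q)$ and $g=(1,0)$, where $q\geqq0$ is smooth. If $q$ vanishes exactly on a proper closed arc of positive length, then (R. 2) holds and (R. 1) fails. If $q(u)=1-\cos u$, the only representation is the unit mass at $0$, and $\ker d\Psi\neq\{0\}$ there. So (R. 4) holds and (R. 3) fails.

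EXAMPLE 2. Let $E=F$ be the circle and $\Phi(u,v)=\sum_k2^{-|k|}e^{ik(u-v)}$. A distribution is determined by its potential. For $g=\Phi(0,\cdot)$, the unique representation has injective $d\Psi$ and $S=\{0\}$. Thus (R. 3) holds and (R. 2) fails. For $g=1$, even (R. 4) fails.

The joint continuity of $\Phi$ cannot be weakened to separate continuity in Theorem 3.

EXAMPLE 3. Let $E=F$ be the unit ball of $\ell^2$ with the weak topology, $\Phi(u,v)=1+\langle u,v\rangle$ and $g=1$. Then $\mathscr F$ consists of the probability measures with barycentre $0$, and (R. 1) fails. Given $G$ and $f$, the fixed point argument of Lemma 5 gives $\mu\in\mathscr F$ which maximizes $\int f_\mu d\tau$ on $\mathscr F$. The supremum of this integral over probability measures with barycentre $y$ is a bounded concave function of $y$ on the ball. It has a continuous affine majorant which touches it at $0$. This majorant is a potential $\Phi(\cdot,\nu)$, and $(\mu,\nu)$ is a solution.

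Nor can the kernel $G=0$ in Theorem 3 (b) be replaced by an arbitrary fixed kernel.

EXAMPLE 4. Let $E$ be the one-point compactification of a discrete set $\{a_k^\pm,b_k^\pm;\ k\geqq1\}$. Put $p_k^\pm=2^k\mu(\{a_k^\pm\})$, $x_k^\pm=2^k\mu(\{b_k^\pm\})$, $e_k^\pm=(1,\pm1/k)$ and $y_k=x_k^+e_k^++x_k^-e_k^-$. We impose

$$\mu(E)=1,\qquad x_1^++x_1^-=1,\qquad y_k=p_k^+e_k^++p_k^-e_k^-+y_{k+1}\quad(k\geqq1).$$

After scaling, these equations are given by a continuous kernel, with $F$ a convergent sequence together with its limit.

Let $\mu_n^\pm$ be the feasible measure with $p_n^\pm=1$. It is an extreme point of $\mathscr F$, carried by finitely many isolated points. Let $\mu_\infty$ be the feasible measure with all $p_k^\pm=0$. For any feasible measure, $y_k$ tends to a multiple of $(1,0)$, so $\mathscr F$ consists of the countable convex combinations of these measures. The union of their supports is dense and $\varphi(E)$ spans an infinite-dimensional space. Hence (R. 1) fails.

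Let $q=\pm1$ at $b_1^\pm$ and $q=0$ elsewhere, and take $G(u,u')=-q(u)q(u')$. Given $f$, put $I(\mu)=\int f\,d\mu+\frac12(\int q\,d\mu)^2$. We have $\mu_n^\pm\to\mu_\infty$, $\int q\,d\mu_n^\pm=\pm1/(2n)$ and

$$\tfrac12\big(I(\mu_n^+)+I(\mu_n^-)\big)-I(\mu_\infty)=1/(8n^2)+O(2^{-n}).$$

Therefore the maximum of $I$ over the listed measures is attained at some $\mu=\mu_n^\pm$. For every other listed measure $\tau$,

$$\int f_\mu\,d(\mu-\tau)\geqq\tfrac12\Big(\int q\,d(\mu-\tau)\Big)^2\geqq\varepsilon,$$

with $\varepsilon>0$ independent of $\tau$. Thus $\mu$ maximizes the integral of $\tilde f=f_\mu+\varepsilon1_{E\setminus S\mu}$ on $\mathscr F$.

By Theorems 8 and 10* of [16], there are potentials $\Phi(\cdot,\nu)\geqq\tilde f$ whose excess has arbitrarily small $\mu$-integral. Since $\mu$ is extreme, the $\varphi(u)$, $u\in S\mu$, are independent. So a correction of $\nu$ which changes the potential by less than $\varepsilon$ gives equality on $S\mu$. Hence $\Sigma=C(E)$ for this $G$.

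REMARK 2. We have not determined when $\Sigma$ is dense or residual, and we do not know whether (E) can be omitted from Theorem 6.
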